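# Minimax estimation of the memory parameter of a Gaussian time series with exponentially large power away from zero frequency

Claude

*Autonomous unpublished manuscript*

The optimal rate for estimating the memory parameter under local smoothness $\beta$ is known to be $n^{-\beta/(2\beta+1)}$ when the spectrum away from zero is kept bounded. We consider Gaussian series whose spectrum follows the long-memory model only on $[-\delta,\delta]$, and elsewhere is an arbitrary measure of relative mass at most $e^T$. For all $T\ge2$ and $n^{-\gamma}\le\delta\le\delta_0$, with $\gamma<1$ and $\delta_0<\pi$ fixed, we find the order of the minimax mean squared error. There is an explicit critical value $T^*$, of order $n\delta$. The classical rate holds if and only if $\delta$ is at least of order $n^{-1/(2\beta+1)}$ and $\limsup T/T^*<1$. Uniform consistency is possible if and only if $(T^*-T)/\log n\to\infty$. Throughout that range we also find the exact asymptotic minimax probability of a one-sided error. The estimators use $\beta$ and $\delta$, but not $T$.

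AMS *subject classifications.* Primary 62M15; secondary 62G20, 62C20.

*Key words and phrases.* Long range dependence; semiparametric models; minimax bounds; spectral leakage; prolate spheroidal sequences.

## 1. Introduction.

Let $X_1,\dots,X_n$ be observed from a real stationary Gaussian series with unknown mean $\mu$ and autocovariances $\int_{-\pi}^{\pi}e^{il\lambda}F(d\lambda)$. Semiparametric inference on long range dependence assumes that, near zero frequency, $F$ has a density
$$f(\lambda)=C|\lambda|^{-\alpha}(1+\Delta(\lambda)),\qquad C>0,\quad|\alpha|<1,\quad|\Delta(\lambda)|\le K|\lambda|^\beta.\tag{1.1}$$
The standard estimators of $\alpha$, due to Geweke and Porter-Hudak (1983) and Künsch (1987), were analysed by Robinson (1995a,b). Giraitis, Robinson and Samarov (1997), GRS below, proved that the best uniform rate is $n^{-r}$, where $r=\beta/(2\beta+1)$. Their class imposes (1.1) on all of $[-\pi,\pi]$, so it restricts the spectrum at every frequency.

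Later work has treated unknown $\beta$ (Giraitis, Robinson and Samarov (2000)), polynomial corrections to (1.1) (Andrews and Sun (2004)), global smoothness (Iouditsky, Moulines and Soulier (2001)) and slowly varying corrections (Soulier (2010)). The result closest to ours is Corollary 4 of Moulines, Roueff and Taqqu (2008). For $\beta\le2$, they obtain an error $O_P(n^{-r})$ when the model holds on a fixed neighbourhood of zero and the rest of the spectrum is any fixed finite measure. In a finite sample, however, that remainder leaks into the low frequencies. Dahlhaus (1990) studied leakage in spectral density estimation through classes that grow with $n$. We know of no earlier lower bound for $\alpha$ that accounts for it.

In this paper (1.1) is assumed only on $B=[-\delta,\delta]$. On $B^c=[-\pi,\pi]\setminus B$, the measure $F$ is arbitrary apart from
$$F(B^c)\le Ce^T.\tag{1.2}$$
Both $\delta$ and $T$ may vary with $n$, subject to
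$$n^{-\gamma}\le\delta\le\delta_0,\qquad T\ge2,\tag{1.3}$$
where $\gamma\in(0,1)$ and $\delta_0<\pi$ are fixed. Put
$$s=\sin\frac\delta2,\qquad v(\lambda)=\frac{\sin^2(\lambda/2)}{s^2},\qquad\Gamma(y)=\int_0^\delta\Big(\frac{(v(\lambda)-y^2)_+}{1-v(\lambda)}\Big)^{1/2}d\lambda.$$
The function $\Gamma$ decreases strictly on $[0,1]$ and vanishes for $y\ge1$. Let
$$T^*=n\Gamma(0)=n\log\frac{1+s}{1-s}.$$
Define $\rho$ by $n\Gamma(\rho)=T$ if $T<T^*$, and put $\rho=0$ otherwise. We show that the minimax mean squared error is of order
$$\min\Big\{1,\ (n\rho)^{-2r}+\frac1{n\delta\rho^2}\Big\}.\tag{1.4}$$
The GRS theorem corresponds to fixed $\delta$ and $T$. Formula (1.4) shows how far its hypotheses can be relaxed, and what replaces its conclusion beyond that point.

When $n\delta\rho^2\to\infty$ we also determine the minimax probability of a one-sided error, with the exact constant. In particular, for fixed $\delta$ and $T=\tau n$ with $0<\tau<\Gamma(0)$, this probability is asymptotically what it would be with $\rho n$ observations and bounded $T$.

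Section 2 gives the lower bound. Section 3 shows that it is attained without knowledge of $T$. The lemmas are proved in Section 4.

## 2. The lower bound.

Fix $\beta,K>0$. Let $\mathcal F=\mathcal F(\delta,T)$ be the class of finite symmetric measures that satisfy (1.1) on $B$ and (1.2). Throughout, (1.3) holds and $n$ is large. The letters $a,A$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on $\beta,K,\gamma,\delta_0$ and on quantities declared fixed.

Write $w=1-v$. On $B$ we have
$$(\lambda/\delta)^2\le v\le(\pi\lambda/2\delta)^2,\qquad w\asymp(\delta-|\lambda|)/\delta,$$
and $w\ge1/2$ for $|\lambda|\le\delta/2$. Put
$$\nu=n\rho,\qquad k=n\delta\rho^2,\qquad m=\min(k,\nu^{2r}).$$
Since $\nu\ge k/\pi$, we have $m\to\infty$ if and only if $k\to\infty$. For $\rho>0$ put
$$b=m/\nu=\min(\rho\delta,\nu^{-1/(2\beta+1)}),\qquad\sigma_n=Kb^\beta\sqrt m.$$
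Then $\sigma_n\le K$, with equality when $b<\rho\delta$. Define
$$\kappa(\lambda)=\frac n{2\pi}\Big(\frac{(\rho^2-v(\lambda))_+}{1-v(\lambda)}\Big)^{1/2}\le\frac\nu{2\pi}$$
for $|\lambda|<\delta$, with $\kappa=0$ elsewhere, and
$$d_n^2(t)=\min_{z>0}\int_0^\delta\big(t|\log(z/\lambda)|-K\lambda^\beta\big)_+^2\,\kappa(\lambda)\,d\lambda.\tag{2.1}$$
We measure an estimator by
$$\mathcal E(\hat\alpha,t)=\sup_{F\in\mathcal F,\ \mu}\ \max\{P(\hat\alpha\ge\alpha+t),\ P(\hat\alpha\le\alpha-t)\},$$
and write $\Phi$ for the standard normal distribution function.

**THEOREM 1.** *(i) There is $a>0$ such that, for all large $n$ and all $\delta,T$ satisfying (1.3),*
$$\inf_{\hat\alpha}\mathcal E\big(\hat\alpha,\,a(1+m)^{-1/2}\big)\ge1/4.$$
*(ii) If $k\to\infty$ and $t\sqrt m\to c\in(0,\infty)$, then*
$$\inf_{\hat\alpha}\mathcal E(\hat\alpha,t)\ge\Phi(-d_n(t))-o(1).$$

*Proof.* Write $\operatorname{soft}(y,\tau)=\operatorname{sgn}(y)(|y|-\tau)_+$.

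**LEMMA 1.** *(i) $T^*\asymp n\delta$, and $T^*-T\asymp k\log(e/\rho)$ when $T<T^*$. If $k\ge1$, $0<\epsilon\le1$, $\rho'\in[0,1]$ and $|\rho'-\rho|\ge\epsilon\rho$, then*
$$|n\Gamma(\rho')-T|\ge a\epsilon\sqrt k\,\log n.\tag{2.2}$$
*(ii) Let $k\to\infty$ and $t\sqrt m\to c\in(0,\infty)$. Every subsequence has a further subsequence, called regular, along which $\rho\to\rho_\infty$, $b/(2s\rho)\to\eta$, $\sigma_n\to\sigma$, and*
$$\frac{\kappa(bx)}\nu\to\omega(x):=\frac1{2\pi}\Big(\frac{1-\eta^2x^2}{1-\rho_\infty^2\eta^2x^2}\Big)^{1/2}1\{\eta x<1\}\qquad(x>0,\ \eta x\ne1).$$
*Along it, $d_n(t)\to d\in(0,\infty)$, where $d$ depends only on $(c,\sigma,\eta,\rho_\infty)$. For some $x_0>0$, the function $G(x)=\operatorname{soft}(c\log(x_0/x),\sigma x^\beta)$ satisfies*
$$\int_0^\infty G\omega=0,\qquad\int_0^\infty G^2\omega=d^2.$$

Let $\mathcal P$ be the complex span of the $e^{il\lambda}$, where $l$ runs in unit steps from $-(n-1)/2$ to $(n-1)/2$. For $p=\sum p_le^{il\lambda}$ put $X(p)=\sum p_lX_{l+(n+1)/2}$. Then
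$$EX(p)=\mu p(0),\qquad\operatorname{Cov}(X(p),X(q))=\int p\bar q\,dF.$$
Norms and inner products of functions are those of $L^2[-\pi,\pi]$, or of $L^2(B)$ when they carry the subscript $B$.

We use the operator of Slepian (1978),
$$Hp=-N^{-1}(wp')'+vp,\qquad N=(n^2-1)/4.$$
The coefficient of $e^{i(l\pm1)\lambda}$ in $He^{il\lambda}$ is $(l(l\pm1)-N)/(4s^2N)$. Thus $H$ acts on $\mathcal P$ as a Jacobi matrix, with simple eigenvalues and norm $O(n^2)$. Since $w(\pm\delta)=0$,
$$\langle Hp,q\rangle_B=\int_B\big(N^{-1}wp'\bar q'+vp\bar q\big).\tag{2.3}$$
So the eigenvalues, written $\rho_j^2$ with $\rho_j>0$, are positive, and the eigenfunctions $\psi_j$ are orthogonal both on $B$ and on $B^c$. We take them real, even or odd, with $\|\psi_j\|_B=1$. Put $\ell_j=\int_{B^c}\psi_j^2$.

**LEMMA 2.** *For every $j$, $\sup_B\psi_j^2\le n^A$ and $\ell_j\ge n^{-A}e^{-n\Gamma(\rho_j)}$. If $\rho_j<1$, then $\sup_{B^c}\psi_j^2\le n^Ae^{-n\Gamma(\rho_j)}$.*

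Let $F_0$ have density $1$ on $B$ and $\Lambda=\max(1,n^{-2}e^T)$ on $B^c$. For $\lambda\in B$ put
$$\mathcal K(\lambda)=\sum_j\frac{\psi_j^2(\lambda)}{1+\Lambda\ell_j}=\sup_{p\in\mathcal P}\frac{|p(\lambda)|^2}{\int|p|^2dF_0},$$
and let $\mathcal K=0$ elsewhere.

**LEMMA 3.** *(i) There is $k_0\ge\pi$ such that, for $k\ge k_0$,*
$$\mathcal K(\lambda)\lesssim\nu\Big(1+\frac{|\lambda|}{\rho\delta}\Big),\qquad\int\lambda^2\mathcal K(\lambda)\,d\lambda\lesssim\nu(\rho\delta)^3.$$
*(ii) Along a regular subsequence, $\limsup\mathcal K(bx)/\nu\le\omega(x)$ for almost every $x>0$.*

Suppose that $k\ge k_0$, so that $m\ge1$. Take $\mu=0$ and $t\le1/16$ with $t\sqrt m$ bounded, and fix $y>0$. Define
$$g(\lambda)=\operatorname{soft}\big(t\log(by/|\lambda|),\ \log(1+K|\lambda|^\beta)\big).$$
Let $F_\pm$ have density $e^{\pm g}$ on $B$ and $\Lambda$ on $B^c$. Then (1.1) holds on $B$ with $\alpha=\pm t$ and $C=(by)^{\pm t}$.

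To check (1.2), note that $1/n\le b\le\pi$, so $C\ge n^{-2t}$. If $\Lambda>1$, this gives $2\pi\Lambda\le Ce^T$. If $\Lambda=1$, then $T=o(T^*)$, so $\rho\to1$ and $m\ge n^a$. Hence $C\to1$, and (1.2) follows from $e^2>2\pi$. Thus $F_\pm\in\mathcal F$.

Put $h_\pm=(e^{\pm g}-1)1_B$. After standardisation by the covariance matrix under $F_0$, the covariance matrix under $F_\pm$ is $I+M(h_\pm)$. Here $M(h)$ is unitarily equivalent to the compression to $\mathcal P$ of multiplication by $h$ in $L^2(F_0)$. Write $\|\cdot\|_E$ and $\|\cdot\|_{sp}$ for the Euclidean and spectral norms of a matrix. The inequalities of Bessel and Jensen give, respectively,
$$\|M(h)\|_E^2\le\int h^2\mathcal K,\qquad\|M(h)\|_{sp}^4\le\int h^4\mathcal K.\tag{2.4}$$

For $x>0$ we have $|h_\pm(bx)|\lesssim t(x^{-1/8}+x^{1/8})$, and $\mathcal K(bx)\lesssim\nu(1+x)$ by Lemma 3. Large values of $x$ are controlled in one of two ways.

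- If $b<\rho\delta$, then $\sqrt m\log(1+K(bx)^\beta)\gtrsim x^\beta$ for $bx\le\pi$. So $h_\pm(bx)$ vanishes outside a bounded range of $x$.
- If $b=\rho\delta$, then $\int x^2\mathcal K(bx)\,dx\lesssim\nu$ by Lemma 3.

In both cases (2.4) yields
$$\|M(h_\pm)\|_E^2\lesssim t^2m,\qquad\|M(h_\pm)\|_{sp}^4\lesssim t^4m.\tag{2.5}$$

For any estimator,
$$2\mathcal E(\hat\alpha,t)\ge P_{F_+}(\hat\alpha\le0)+P_{F_-}(\hat\alpha\ge0),$$
and the right side is at least the smallest sum of error probabilities in testing $F_+$ against $F_-$.

For (i), take $y=1$ and $t=cm^{-1/2}$ with $c$ small. By (2.5), the Kullback–Leibler divergences of the two laws from the law under $F_0$ are $O(c^2)$. By Pinsker's inequality their total variation distance is at most $1/2$, which gives (i) for $k\ge k_0$. If $k<k_0$, then $\mathcal F$ contains a class $\mathcal F(\delta,T')$ with $2\le T'<T$ for which $k=k_0$. So (i) holds in all cases with $a=ck_0^{-1/2}$.

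For (ii), it suffices to work along a regular subsequence. Take $y=x_0$. Then $\sqrt m\,g(bx)\to G(x)$. By (2.4), Lemma 3(ii) and Fatou's lemma, with the domination and tail bounds above,
$$\limsup\|M(h_+)-M(h_-)\|_E^2\le2\int_0^\infty4G^2\omega=8d^2.$$
Let $1+\varepsilon_i$ be the eigenvalues of the covariance matrix under $F_+$ relative to that under $F_-$. By (2.5), $\max|\varepsilon_i|\to0$. Along a further subsequence, $\sum\varepsilon_i^2\to8d_1^2$ with $d_1\le d$. Under $F_-$ the log likelihood ratio is
$$L=\frac12\sum_i\Big(\frac{\varepsilon_iW_i^2}{1+\varepsilon_i}-\log(1+\varepsilon_i)\Big),$$
with independent standard normal $W_i$. Its limit law is $N(-2d_1^2,4d_1^2)$. The smallest sum of error probabilities, $E_{F_-}\min(1,e^L)$, therefore tends to $2\Phi(-d_1)\ge2\Phi(-d)$. □

*Remark 2.1.* The two-point scheme and the use of Toeplitz matrix norms follow Samarov (1977), Hall and Welsh (1984) and GRS. The new ingredient is the bound on $\mathcal K$. Comparing the two one-sided errors goes back to Huber (1968). Soft-thresholded least favourable functions are familiar from Sacks and Ylvisaker (1978) and the optimal recovery theory of Donoho (1994). Drees (2001) obtained sharp bounds for the analogous tail index problem.

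*Remark 2.2.* The $\psi_j$ are the discrete prolate spheroidal wave functions, which Thomson (1982) introduced into spectral estimation to control leakage. Asymptotic formulae for their leakage are due to Slepian (1978); see Bonami and Karoui (2014) and Kulikov (2026) for the continuous analogue. We claim no novelty for the exponent in Lemma 2, and prove the lemma because we need uniformity in $j$ and $\delta$. The compactness argument for Lemma 3(ii) is modelled on that of Lubinsky (2008).

## 3. Upper bound.

We first construct estimators for a given $T$. Fix $\epsilon\in(0,1/8]$ and a taper $\chi\ge0$, not identically zero, that vanishes outside $[-1+\epsilon,1-\epsilon]$ and whose Fourier transform satisfies
$$|\hat\chi(y)|+|\hat\chi'(y)|=O(e^{-|y|^{1/2}}).$$
Put $\Omega=2\int\chi^4/(\int\chi^2)^2$. Smoothing an indicator with a Gevrey bump function gives such tapers, with $\Omega\to1$ as $\epsilon\to0$.

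For $0\le\lambda<\delta$ with $v(\lambda)\le(1-\epsilon)\rho^2$, let $R(\lambda)=\pi\kappa(\lambda)\asymp\nu$. Define $u_\lambda\in\mathcal P$ by
$$u_\lambda(\xi)\propto\sum_l\chi(l/R(\lambda))\,e^{il(\xi-\lambda)},\qquad\|u_\lambda\|=1.$$
Let $\Pi$ be the orthogonal projection onto the span of those $\psi_j$ with $\rho_j^2\le(1-\epsilon^2/2)\rho^2$, and put
$$p_\lambda=\Pi u_\lambda-\frac{(\Pi u_\lambda)(0)}{(\Pi u_0)(0)}\,\Pi u_0.$$
The projection suppresses leakage, and the second term removes the mean.

Let
$$\mathcal I=\{x\in[\epsilon,1/\epsilon]:\ bx<\delta,\ v(bx)\le(1-\epsilon)\rho^2\}.$$
Fix $x_0>0$ and a bounded weight $\phi$, vanishing off $\mathcal I$, with $\int\phi=0$ and $\phi(x)\log(x_0/x)\ge0$. The function
$$\Psi(\theta)=\int\phi(x)(x/x_0)^\theta\,|X(p_{bx})|^2\,dx$$
is continuous and nonincreasing. Define
$$\hat\alpha_T=\sup\{\theta\in[-1,1]:\Psi(\theta)\ge0\},\tag{3.1}$$
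with $\sup\emptyset=-1$. Put $\hat\alpha_T=0$ if the construction is undefined.

To estimate $T$, let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $n-2$. Consider the differenced form of the filter of Dolph (1946),
$$p_*(\lambda)=i\sin(\lambda/2)\,\frac{\mathrm{Ch}(\cos(\lambda/2)/\cos(\delta/2))}{\mathrm{Ch}(1/\cos(\delta/2))}.$$
It lies in $\mathcal P$ and has real coefficients. Put $Y_1=X_2-X_1$, $Y_2=X(p_*)$ and
$$\tilde T=\max\{2,\ \lceil\log(Y_1^2/Y_2^2)+9\log n\rceil\}.$$
Our estimators have the form $\hat\alpha_{\tilde T}$.

**THEOREM 2.** *(i) There is an estimator $\hat\alpha$, depending on $n,\beta,\delta$ but not on $T$, such that for all $\delta,T$ satisfying (1.3),*
$$\sup_{F\in\mathcal F,\ \mu}E(\hat\alpha-\alpha)^2\le A/(1+m).$$
*(ii) There is an estimator $\hat\alpha^*$, depending on $n,\beta,K,\delta,t$ but not on $T$, such that if $k\to\infty$ and $t\sqrt m\to c\in(0,\infty)$, then*
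$$\mathcal E(\hat\alpha^*,t)\le\Phi(-d_n(t))+o(1).$$

*Proof.* Let $B_\lambda=\{\xi:|\xi-\lambda|\le bm^{-3/4}\}$. In the next two lemmas $m$ is large, and all estimates are uniform in $F\in\mathcal F$ and $x\in\mathcal I$.

**LEMMA 4.** *For $\lambda=bx$, the polynomial $p_\lambda$ is well defined, $B_\lambda\subset(0,\delta)$, and*
$$\int|p_\lambda-u_\lambda1_{B_\lambda}|^2dF\le C\lambda^{-\alpha}m^{-8}.$$

Put $Z(x)=X(p_{bx})/(C(bx)^{-\alpha})^{1/2}$, which has mean zero. Write
$$\varrho(x,x')=EZ(x)\overline{Z(x')},\qquad\tilde\varrho(x,x')=EZ(x)Z(x').$$

**LEMMA 5.** *As $m\to\infty$,*
$$|\varrho(x,x)-1|\le\sigma_nx^\beta m^{-1/2}+Am^{-3/4},$$
$$\int_{\mathcal I}|\varrho(x,x')|\,dx'\lesssim\frac1m,\qquad\int_{\mathcal I}(|\varrho|^2+|\tilde\varrho|^2)(x,x')\,dx'\le\frac{\Omega+o(1)}{b\,\kappa(bx)}.$$

**LEMMA 6.** *Let $T_F=\max\{2,\log(F(B^c)/C)\}$. If (1.1) holds on $B$ and $T_F\le T^*$, then*
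$$P(T_F\le\tilde T\le T_F+19\log n)\ge1-A/n.$$

The quantity $\Psi(\alpha+\theta)$ is a positive multiple of
$$U(\theta)=\int\phi(x)(x/x_0)^\theta|Z(x)|^2dx.$$
Hence, for $t>0$,
$$\{\hat\alpha_T\ge\alpha+t\}\subset\{U(t)\ge0\},\qquad\{\hat\alpha_T\le\alpha-t\}\subset\{U(-t)\le0\}.\tag{3.2}$$
Write the centred sample as a linear image of a standard normal vector $W$, so that $U(\theta)=W^{\top}MW$ with $M$ symmetric. For $|\theta|\le2$, Lemma 5, Schur's test and the Gaussian fourth moment formula give
$$\|M\|_{sp}\lesssim\frac1m,\qquad\operatorname{Var}U(\theta)\le(\Omega+o(1))\int\frac{\phi^2(x)(x/x_0)^{2\theta}}{b\,\kappa(bx)}\,dx\lesssim\frac1m.\tag{3.3}$$

Since $\tilde T$ depends on the data, we need conditional bounds. The pair $(Y_1,Y_2)$ is a function of the projection $\zeta$ of $W$ onto a subspace of dimension at most two. Replace $\zeta$ in $W$ by an independent copy $\zeta'$, and let $U'(\theta)$ be the resulting quadratic form. It is independent of $\zeta$ and has the law of $U(\theta)$. Moreover,
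$$U-U'=2(W-\zeta)^{\top}M(\zeta-\zeta')+\zeta^{\top}M\zeta-\zeta'^{\top}M\zeta',$$
so
$$\{E(|U-U'|^4\mid\zeta)\}^{1/4}\lesssim(1+|\zeta|^2)/m.\tag{3.4}$$

*Part (i).* Take $\epsilon=1/8$ and $x_0=1/4$. Let $\phi=1$ on $[1/8,1/4]$ and $\phi=-1$ on $(1/4,3/8]$; these intervals lie in $\mathcal I$. By Lemma 5,
$$\mp EU(\pm t)\ge at-Am^{-1/2},\qquad0<t\le2.$$
The fourth central moment of a Gaussian quadratic form is at most 15 times its squared variance. So (3.2)–(3.4) give, for $t\ge Am^{-1/2}$,
$$P(|\hat\alpha_T-\alpha|\ge t\mid\zeta)\lesssim t^{-4}\big(m^{-1/2}+(1+|\zeta|^2)/m\big)^4.\tag{3.5}$$
(For $t>2$ the event is empty.) Integrating,
$$E\{(\hat\alpha_T-\alpha)^2\mid\zeta\}\lesssim(1+|\zeta|^2)^4/m.\tag{3.6}$$

Now let $\hat\alpha=\hat\alpha_{\tilde T}$. Since $|\hat\alpha-\alpha|\le2$, we may assume that $m$ is large. Put $T^+=T+19\log n$. By (2.2),
$$\rho(T^+)\ge(1-Ak^{-1/2})\,\rho(T).\tag{3.7}$$
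Thus $m(T')\ge m(T)/4$ for all $T'\le T^+$. The event of Lemma 6 is determined by $\zeta$, and on it $F\in\mathcal F(\delta,\tilde T)$ and $\tilde T\le T^+$. Applying (3.6) on that event gives $E(\hat\alpha-\alpha)^2\lesssim1/m+1/n\lesssim1/m$.

*Part (ii).* Define $\mathcal E^*$ like $\mathcal E$, but with probabilities conditional on $\zeta$ and with the supremum taken also over $|\zeta|\le\log m$. For each $T$, let $\hat\alpha_T^*$ be an estimator of the form (3.1) whose value of $\mathcal E^*(\cdot,t)$ is within $1/n$ of the infimum over $\epsilon,\chi,x_0,\phi$. We claim that
$$\mathcal E^*(\hat\alpha_T^*,t)\le\Phi(-d_n(t))+o(1)\quad\text{if }k\to\infty\text{ and }\liminf t\sqrt m>0.\tag{3.8}$$
Along a subsequence with $t\sqrt m\to\infty$, the left side tends to zero by (3.5). It remains to consider a regular subsequence.

Restrict $G\omega$ to $[\epsilon,\min\{1/\epsilon,(1-\epsilon)/\eta\}]$, which is eventually contained in $\mathcal I$. Multiply its positive or its negative part by a factor at most one, so that the integral is again zero. This gives a weight $\phi=qG\omega$ with $0\le q\le1$. Since $\int G\omega=0$, the factor tends to one as $\epsilon\to0$, and so
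$$D_\epsilon:=\int qG^2\omega\to d^2.$$
Use Lemma 5 and the identity $c\,G\log(x_0/x)-\sigma x^\beta|G|=G^2$. Uniformly in $F$,
$$\mp\sqrt m\,EU(\pm t)\ge\int\big(c\,\phi\log(x_0/x)-\sigma x^\beta|\phi|\big)dx-o(1)=D_\epsilon-o(1).$$
By (3.3),
$$m\operatorname{Var}U(\pm t)\le\Omega\int\phi^2/\omega+o(1)\le\Omega D_\epsilon+o(1).$$
Also $\sqrt m\,\|M\|_{sp}\to0$. Hence, along any sequence of measures $F$, every limit law of $\sqrt m\,(U-EU)(\pm t)$ is centred normal with variance at most $\Omega D_\epsilon$. By (3.4) the same holds conditionally on $\zeta$ when $|\zeta|\le\log m$. Now (3.2) gives
$$\limsup\mathcal E^*(\hat\alpha_T^*,t)\le\Phi\big(-(D_\epsilon/\Omega)^{1/2}\big).$$
Letting $\epsilon\to0$ and $\Omega\to1$ proves (3.8).

Finally let $\hat\alpha^*=\hat\alpha^*_{\tilde T}$. By (3.7), the claim (3.8) applies to every sequence $T'\in[2,T^+]$. Moreover $d_n(t)$ is nonincreasing in $T$. With Lemma 6 and $P(|\zeta|>\log(m/4))\to0$, this gives
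$$\mathcal E(\hat\alpha^*,t)\le\Phi(-d_n(t;T^+))+o(1).$$
By (3.7), $\rho(T^+)/\rho(T)\to1$. So $T$ and $T^+$ have the same limits $(c,\sigma,\eta,\rho_\infty)$ along common regular subsequences, and Lemma 1(ii) gives $d_n(t;T^+)-d_n(t;T)\to0$. □

**COROLLARY.** *Assume (1.3).*

*(i) The minimax mean squared error over $\mathcal F$ is of order (1.4).*

*(ii) It is $O(n^{-2r})$ if and only if $\liminf n^{1/(2\beta+1)}\delta>0$ and $\limsup T/T^*<1$. It tends to zero if and only if $(T^*-T)/\log n\to\infty$.*

*(iii) If $k\to\infty$ and $t\sqrt m\to c\in(0,\infty)$, then $\inf_{\hat\alpha}\mathcal E(\hat\alpha,t)=\Phi(-d_n(t))+o(1)$. If $k/\nu^{2r}\to\infty$, then for each $c>0$,*
$$\inf_{\hat\alpha}\mathcal E\big(\hat\alpha,c(n\rho)^{-r}\big)\to\Phi\Big(-\Big(\frac{J_\beta\,c^{2+1/\beta}}{2\pi K^{1/\beta}}\Big)^{1/2}\Big),$$
*where $J_\beta=\min_{y>0}\int_0^\infty(|\log(y/x)|-x^\beta)_+^2\,dx$.*

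*Proof.* Part (i) and the first claim of (iii) combine the two theorems.

For (ii), $m\gtrsim n^{2r}$ is equivalent to $\rho\gtrsim1$ together with $n\delta\gtrsim n^{2r}$. By Lemma 1(i), $\rho\gtrsim1$ means $\limsup T/T^*<1$. The same lemma gives $T^*-T\lesssim(1+k)\log n$, and (2.2) with $\rho'=0$ gives $T^*-T\gtrsim\sqrt k\log n$ for $k\ge1$. So $k\to\infty$ if and only if $(T^*-T)/\log n\to\infty$.

If $k/\nu^{2r}\to\infty$, then $k\to\infty$, $\eta=0$, $\sigma=K$ and $\omega=1/(2\pi)$. Rescaling $x$ by $(c/K)^{1/\beta}$ gives the stated value of $d$. □

*Remark 3.1.* The GRS class is contained in $\mathcal F(\delta,T)$ for a fixed $\delta$ and a large fixed $T$, and then $\rho\to1$. In that case the alternatives $F_\pm$ belong to the GRS class, provided its upper bound on $C$ exceeds one. Their two rate statements are thus recovered, the upper one with a different estimator.

*Remark 3.2.* For fixed $\delta$ and $D=T^*-T>0$, Lemma 1 gives $k\asymp D/\log(eT^*/D)$. The minimax mean squared error is then of order $(nk)^{-r}$ for $k\ge n^{\beta/(\beta+1)}$, and of order $1/k$ for $1\le k\le n^{\beta/(\beta+1)}$. In the latter range its order does not depend on the smoothness.

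*Remark 3.3.* The exact constant concerns one-sided errors. The minimax two-sided error probability lies between the one-sided value and twice that value, and the mean squared error is determined only up to constants. We do not treat adaptation to $\beta$ or $\delta$.

## 4. Proof of lemmas.

*Proof of Lemma 1.* (i) Substitute $y=\sqrt v$, for which $d\lambda/dy\asymp\delta$. For $0<z<1$,
$$-\Gamma'(z)\asymp\delta z\int_z^1\frac{dy}{\sqrt{(y^2-z^2)(1-y^2)}}\asymp\delta z\log(e/z),$$
by the standard estimate for the complete elliptic integral. Integration gives the first two claims, and also $|n\Gamma(\rho')-T|\gtrsim\epsilon k\log(e/\rho)$. For $k\ge1$,
$$(1-\gamma)\log n\le\log(n\delta)=\log k+2\log(1/\rho)\le2\sqrt k\log(e/\rho),$$
and (2.2) follows.

(ii) The three sequences are bounded. Choose a subsequence along which they converge and either $b<\rho\delta$ throughout or $b=\rho\delta$ throughout. Since $b\to0$, we have $v(bx)/\rho^2\to\eta^2x^2$, which gives the limit of $\kappa(bx)/\nu$.

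With $z=by$, the integral in (2.1) equals
$$J_n(y)=\int_0^\infty\big(t\sqrt m\,|\log(y/x)|-\sigma_nx^\beta\big)_+^2\,\frac{\kappa(bx)}\nu\,dx.$$
Either $\sigma_n=K$, or $\kappa(bx)=0$ for $x\ge1$. So the integrands vanish outside a bounded interval, and dominated convergence gives
$$J_n(y)\to J(y)=\int_0^\infty\big(c|\log(y/x)|-\sigma x^\beta\big)_+^2\,\omega(x)\,dx.$$
These functions are convex in $\log y$, and $J(y)\to\infty$ as $|\log y|\to\infty$. Hence their minima converge. Let $x_0$ minimise $J$. Then $J'(x_0)=0$ says that $\int G\omega=0$. Finally $d^2=J(x_0)>0$, because $G$ and $\omega$ are positive near zero. □

*Proof of Lemma 2.* Write $\psi=\psi_j$, $\Gamma=\Gamma(\rho_j)$ and $Q=N(v-\rho_j^2)$. Then $|Q|\lesssim n^4$ and
$$(w\psi')'=Q\psi,\qquad w\psi'(\lambda)=-\int_\lambda^\delta Q\psi.\tag{4.1}$$
The function $\psi^2$ is a polynomial of degree less than $n$ in $\cos\lambda$. By Markov's inequality for polynomials, its maximum on each of $[0,\delta]$ and $[\delta,\pi]$ is at most $n^A$ times its integral there. Thus
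$$\sup_B\psi^2\le n^A,\qquad\ell_j\ge n^{-A}\psi^2(\delta).\tag{4.2}$$

By (4.1), $|\psi'(\lambda)|\lesssim n^4\max_{[\lambda,\delta]}|\psi|$ on $[0,\delta)$. Put $\delta_1=\delta-n^{-5}$. On $[\delta_1,\delta]$ we then have $|\psi|\asymp|\psi(\delta)|$ and $|\psi'|\lesssim n^4|\psi(\delta)|$. In particular $\psi(\delta)\ne0$, and we may assume $\psi(\delta)>0$.

Let $q=((|Q|+1)w)^{1/2}$. On $[0,\delta_1]$ we have $n^{-A}\le q\le n^A$. The total variation of $\log q$ there is $O(\log n)$, because $w$ is monotone and $|Q|$ has at most two monotone pieces. Also
$$\int_0^\delta w^{-1/2}\lesssim1,\qquad2\int_0^{\delta_1}(Q_+/w)^{1/2}=n\Gamma+O(1).$$

The function $E=q^2\psi^2+(w\psi')^2$ satisfies $E'=2qq'\psi^2+2(2Q_++1)\psi\,w\psi'$. Therefore
$$|E'|/E\le2|q'|/q+2(Q_+/w)^{1/2}+w^{-1/2}.$$
It follows that $E\le n^Ae^{n\Gamma}\psi^2(\delta)$ on $[0,\delta_1]$. Since $\|\psi\|_B=1$, we get $\psi^2(\delta)\ge n^{-A}e^{-n\Gamma}$. With (4.2), this proves the bound on $\ell_j$.

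Now let $\rho_j<1$, and define $\lambda_*\in(0,\delta)$ by $v(\lambda_*)=\rho_j^2$. We show that $\psi^2(\delta)\le n^Ae^{-n\Gamma}$. If $\lambda_*\ge\delta_1$, then $n\Gamma=O(1)$ and (4.2) suffices. Otherwise (4.1) shows that $\psi>0$ and $\psi'<0$ on $[\lambda_*,\delta)$. There the function $D=q\psi-w\psi'$ is positive, and $q/w\ge Q/q$ gives
$$D'=q'\psi+q\psi'-Q\psi\le\Big(\frac{|q'|}q-\frac Qq\Big)D.$$
Since $Q/q\ge(\sqrt Q-1)/\sqrt w$, we obtain
$$n^{-A}\psi(\delta)\le D(\delta_1)\le n^Ae^{-n\Gamma/2}D(\lambda_*).$$
As $D(\lambda_*)\le n^A$, the bound on $\psi^2(\delta)$ follows.

On $(\delta,\pi]$, both $-w$ and $Q$ are positive and increasing. Sonine's function $\psi^2+|w|\psi'^2/Q$ has derivative $-(|w|Q)'\psi'^2/Q^2\le0$. Hence $\psi^2\le\psi^2(\delta)$ on $B^c$. □

*Proof of Lemma 3.* Since $F_0$ dominates Lebesgue measure,
$$\mathcal K\le n/(2\pi).\tag{4.3}$$
Let $V_y$ be the span of the $\psi_j$ with $\rho_j\le y$, and put $\mathcal K_y=\sum_{\rho_j\le y}\psi_j^2$. If $0<\epsilon\le1$ and $(1+\epsilon)\rho\le1$, then Lemma 2 and (2.2) give
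$$\mathcal K\le\mathcal K_{(1+\epsilon)\rho}+n^{A-a\epsilon\sqrt k}\quad\text{on }B.\tag{4.4}$$

(i) Inequality (4.3) gives both claims when $\rho\ge1/6$, and the first claim when $|\lambda|\ge\delta/2$. Let $\rho<1/6$ and take $\epsilon=1$ in (4.4). For large $k_0$ the last term is at most $n^{-5}$, which is negligible in both claims.

If $p\in V_{2\rho}$ and $\|p\|_B=1$, then (2.3) gives
$$\int_Bw|p'|^2\le\nu^2,\qquad\int_Bv|p|^2\le4\rho^2.$$
The first inequality yields $|p(\lambda)|^2\lesssim\delta^{-1}+\nu\lesssim\nu$ for $|\lambda|\le\delta/2$. So $\mathcal K_{2\rho}\lesssim\nu$ there, which proves the first claim.

By the second inequality, each $\psi_j\in V_{2\rho}$ has at least half of its mass on $B$ in the set $|\lambda|\le\sqrt8\rho\delta$, which lies within $|\lambda|\le\delta/2$. Hence $\dim V_{2\rho}\lesssim\nu\rho\delta$, and
$$\int_B\lambda^2\mathcal K_{2\rho}\le4\rho^2\delta^2\dim V_{2\rho}\lesssim\nu(\rho\delta)^3.$$

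(ii) Put $v_\infty=\lim v(bx)=\rho_\infty^2\eta^2x^2$. At most one $x$ has $v_\infty=1$. If $v_\infty>1$, then eventually $bx\notin B$. If $v_\infty<1$ and $\rho_\infty=1$, then (4.3) suffices. So let $v_\infty<1$ and $\rho_\infty<1$, and fix $\epsilon$ with $(1+\epsilon)\rho_\infty<1$.

Choose real $p_n\in V_{(1+\epsilon)\rho}$ with $\|p_n\|_B\le1$ and $p_n^2(bx)=\mathcal K_{(1+\epsilon)\rho}(bx)$. Put
$$P_n(y)=\nu^{-1/2}(p_n1_B)(bx+y/\nu).$$
The rescaled band eventually contains every compact set, because $\nu(\delta-bx)\gtrsim\nu\delta\to\infty$. By (2.3), the derivatives $P_n'$ are locally bounded in $L^2$. So every subsequence has a further one converging weakly in $L^2(\mathbb R)$, and locally uniformly, to some $P$ of norm at most one.

The function $\sin((bx+y/\nu)/2)/(s\rho)$ tends to $\eta x$, and its derivatives in $y$ are $O(1/k)$. Thus, in the variable $y$, the coefficients of $\rho^{-2}H$ converge locally uniformly, with all derivatives, to those of
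$$H_\infty=-4(1-v_\infty)\,\partial_y^2+\eta^2x^2.$$
For every $j$ we have $\|(\rho^{-2}H)^jp_n\|_B\le(1+\epsilon)^{2j}$. Testing against smooth compactly supported functions gives $\|H_\infty^jP\|_{L^2(\mathbb R)}\le(1+\epsilon)^{2j}$. So the Fourier transform of $P$ vanishes outside
$$\{\xi:\ 4(1-v_\infty)\xi^2+\eta^2x^2\le(1+\epsilon)^2\}.$$
By the Cauchy–Schwarz inequality,
$$P^2(0)\le\frac1{2\pi}\Big(\frac{((1+\epsilon)^2-\eta^2x^2)_+}{1-v_\infty}\Big)^{1/2}.$$
Apply (4.4) and let $\epsilon\to0$. □

*Proof of Lemma 4.* Since $\lambda\ge\epsilon b$, $b\le\delta$ and $w(\lambda)\ge\epsilon$, we have $B_\lambda\subset(0,\delta)$ for large $m$. Poisson summation gives
$$|u_\lambda(\xi)|+\nu^{-1}|u_\lambda'(\xi)|\lesssim\sqrt\nu\,\exp\{-a(\nu|\xi-\lambda|)^{1/2}\},\qquad|\xi|\le\pi.\tag{4.5}$$
This also holds for $\lambda=0$, and $|u_0(0)|\asymp\sqrt\nu$.

We first show that $\Pi$ hardly changes $u_\lambda$, allowing $\lambda=0$ in this step. Put
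$$z(\xi)=k^{1/4}\rho^{-2}(v(\xi)-v(\lambda)),\qquad J=\lfloor k^{1/3}\rfloor,\qquad[p]_i=\max_{0\le j\le i}\|z^jp\|.$$
With $y=\nu|\xi-\lambda|$, and since $\lambda\le\rho\delta$,
$$|z|\lesssim k^{-3/4}y+k^{-7/4}y^2.$$
By (4.5), for $1\le j\le J$,
$$\|z^ju_\lambda\|\le A\,(Ak^{-3/4}j^2+Ak^{-7/4}j^4)^j.$$
So $[u_\lambda]_J\lesssim1$.

From $|v'|\le\sqrt v/s$ and $v(\lambda)\le\rho^2$ we get $|z'|\lesssim\nu k^{-3/4}(1+|z|)$. Let $p$ be a trigonometric polynomial, with frequencies in the same lattice as $\mathcal P$, of degree at most $R'$. Then $z^jp$ has degree at most $R'+j$, and $z^jp'=(z^jp)'-jz^{j-1}z'p$. Parseval's identity therefore gives
$$[p']_i\le(R'+J+AJ\nu k^{-3/4})[p]_i=(R'+o(\nu))[p]_i,\qquad i\le J.$$

Now write
$$H=-N^{-1}w(\lambda)\,\partial^2+v(\lambda)+k^{-1/4}\rho^2\big(N^{-1}\partial z\partial+z\big).$$
Each application of $H$ raises the degree by at most one, and $u_\lambda$ has degree at most $(1-\epsilon)R(\lambda)$. Also
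$$N^{-1}w(\lambda)R^2(\lambda)=(1+o(1))(\rho^2-v(\lambda)).$$
So for $p=H^ju_\lambda$ with $j<J$, and for $1\le i\le J$,
$$[Hp]_{i-1}\le\big\{(1-\epsilon)(\rho^2-v(\lambda))+v(\lambda)+o(\rho^2)\big\}[p]_i\le(1-\tfrac34\epsilon^2)\rho^2\,[p]_i.$$
Hence $\|H^Ju_\lambda\|\lesssim((1-\tfrac34\epsilon^2)\rho^2)^J$. The function $e_\lambda=u_\lambda-\Pi u_\lambda$ involves only eigenvalues exceeding $(1-\epsilon^2/2)\rho^2$. Consequently
$$\|e_\lambda\|+\rho^{-2}\|He_\lambda\|\lesssim\exp(-ak^{1/3}).\tag{4.6}$$

Next we estimate the integral over $B$. Define
$$\|q\|_*^2=\int_B(1+\nu^2\xi^2)|q|^2+\nu^{-2}\int_{|\xi|\le1/\nu}|q'|^2,$$
and note that $|q(0)|\lesssim\sqrt\nu\,\|q\|_*$. By (2.3), (4.6) and $k\ge m$,
$$\|e_\lambda\|_*\lesssim k\exp(-ak^{1/3})\lesssim\exp(-am^{1/3}).$$
With (4.5), this gives $|(\Pi u_0)(0)|\asymp\sqrt\nu$ and $\|\Pi u_0\|_*\lesssim1$. For $\lambda=bx$ we have $\nu\lambda\asymp m$, so it also gives $|(\Pi u_\lambda)(0)|\lesssim\sqrt\nu\exp(-am^{1/3})$. Thus $p_\lambda$ is well defined, and $q=p_\lambda-u_\lambda1_{B_\lambda}$ satisfies
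$$q(0)=0,\qquad\|q\|_*\lesssim\exp(-am^{1/8}).$$
On $B$, uniformly in $|\alpha|<1$,
$$f(\xi)\lesssim C\lambda^{-\alpha}m\,(|\nu\xi|^{-1}+|\nu\xi|).$$
For $|\xi|\le1/\nu$ we have $|q(\xi)|^2\le\nu^2|\xi|\,\|q\|_*^2$, because $q(0)=0$. Therefore
$$\int_B|q|^2dF\lesssim C\lambda^{-\alpha}m\,\|q\|_*^2=o(C\lambda^{-\alpha}m^{-8}).$$

Finally, $p_\lambda$ lies in the range of $\Pi$, and $\|p_\lambda\|_B\lesssim1$. By the Cauchy–Schwarz inequality, Lemma 2 and (2.2),
$$\sup_{B^c}|p_\lambda|^2\le e^{-T}n^{A-a\sqrt k}.$$
By (1.2), the integral over $B^c$ is at most $Cn^{-10}$ for large $m$. This suffices, since $\lambda^{-\alpha}\gtrsim1/n$ and $m\le n$. □

*Proof of Lemma 5.* Let $\lambda=bx$ and $\lambda'=bx'$. By Lemma 4, replacing $p_\lambda$ and $p_{\lambda'}$ by $u_\lambda1_{B_\lambda}$ and $u_{\lambda'}1_{B_{\lambda'}}$ in the spectral integrals changes $\varrho$ and $\tilde\varrho$ by $O(m^{-4})$. Since $B_\lambda$ does not meet $-B_{\lambda'}$, we get $\tilde\varrho=O(m^{-4})$. On $B_\lambda$,
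$$\Big|\frac{f(\xi)}{C\lambda^{-\alpha}}-1\Big|\le\sigma_nx^\beta m^{-1/2}+O(m^{-3/4}).$$
Together with (4.5), this gives the first claim, and also
$$\varrho(x,x')=\langle u_\lambda,u_{\lambda'}\rangle+O(m^{-1/2})\,1\{|x-x'|\le2m^{-3/4}\}+O(m^{-4}).$$
As functions of $x'$, the remainder terms have integral $O(m^{-5/4})$ in absolute value and $O(m^{-7/4})$ in square. Both are $o(1/m)$.

By (4.5),
$$|\langle u_\lambda,u_{\lambda'}\rangle|\lesssim\exp\{-a(m|x-x'|)^{1/2}\},$$
which proves the second claim.

On $b\mathcal I$ we have $|\kappa'/\kappa|\lesssim1/(\rho\delta)$. So if $\lambda'=\lambda+y/R(\lambda)$ with $y$ bounded, then $R(\lambda')/R(\lambda)=1+O(1/k)$. Convergence of Riemann sums gives, uniformly,
$$\langle u_\lambda,u_{\lambda'}\rangle\to\int\chi^2(u)e^{iuy}du\Big/\int\chi^2.$$
By the exponential bound and Plancherel's theorem,
$$\int_{\mathcal I}|\langle u_\lambda,u_{\lambda'}\rangle|^2dx'\le(1+o(1))\,\frac{2\pi\int\chi^4}{bR(\lambda)\,(\int\chi^2)^2}=\frac{\Omega+o(1)}{b\,\kappa(\lambda)}.$$
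Since $b\kappa(\lambda)\asymp m$, the third claim follows. □

*Proof of Lemma 6.* Both $Y_1$ and $Y_2$ have mean zero. The Chebyshev ratio in $p_*$ is bounded by one, equals one at zero, and has degree at most $n/2$ in $\lambda$. By Bernstein's inequality it is at least $1/2$ for $|\lambda|\le1/n$. Its denominator is $\cosh((n-2)\Gamma(0)/2)$, so $|p_*|^2\lesssim e^{-T^*}$ on $B^c$.

Also $f(\lambda)\ge C|\lambda|/2$ for $|\lambda|\le1/n$, and $\int_B\lambda^2f\lesssim C$. Using $\operatorname{Var}Y_1=\int4\sin^2(\lambda/2)\,dF$ and $T_F\le T^*$, we obtain
$$n^{-4}\lesssim\frac{\operatorname{Var}Y_1}{Ce^{T_F}}\lesssim1,\qquad n^{-4}\lesssim\frac{\operatorname{Var}Y_2}C\lesssim1.$$
With probability $1-O(1/n)$, both standardised variables have modulus in $[1/n,n]$. On that event $|\log(Y_1^2/Y_2^2)-T_F|\le9\log n$, and the lemma follows. □
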